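\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\intr}[2]{\overline{#1,#2}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\vp}{\varepsilon}
\newcommand{\vt}{\vartheta}

\begin{document}

\title[Universality of moment inequalities]{Universality of inequalities for non-even absolute moments of i.i.d.\ random variables}
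\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60E15; 60E10; 60B11; 03D35; 03D78}

\keywords{Moment inequalities; best constants; characteristic functions; random vectors in Hilbert spaces; log-concave distributions; effectively closed sets; undecidability}

\begin{abstract}
Linear inequalities with integer coefficients, of either sign, are considered for the $p$th absolute moments of integer linear combinations of four i.i.d.\ random variables or Hilbert-space-valued random vectors. The exponent $p$ runs over any bounded interval $(0,2N)$ with the even integers removed. On this range of $p$ it is shown that (i) the sets of exponents for which such an inequality holds are exactly the effectively closed sets; (ii) the best constant factors, as functions of $p$, are exactly the lower semicomputable functions with values in $[0,\infty]$; (iii) every effectively closed convex cone containing no line is the cone of the true inequalities in some linear family. In particular, for each non-even $p>0$ the truth of such inequalities is undecidable, whereas for even $p$ it is decidable. With eight variables instead of four, the same conclusions hold for symmetric log-concave distributions on the real line.
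\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Two questions are usually asked about an inequality for $p$th absolute moments: for which $p$ does it hold, and what is the best constant factor? We will determine all the answers that can occur for linear inequalities in independent identically distributed (i.i.d.) random variables (r.v.'s), when $p$ is bounded and is not an even integer.

Let $X$ be a real-valued r.v., with independent copies $X_1,X_2,\dots$. By a \emph{moment form of order $n$} let us mean an expression
\begin{equation}\label{eq:form}
	F(p,X)=\sum_{b\in\BB}a_b\,\E|b_1X_1+\dots+b_nX_n|^p,
\end{equation}
where $\BB$ is a finite subset of $\Z^n$ and the $a_b$'s are integers. Neither $\BB$ nor the $a_b$'s may depend on $p$. Given moment forms $F_1,\dots,F_r$ and a vector $c\in\R^r$, let us say that the inequality
\begin{equation}\label{eq:ineq}
	c_1F_1+\dots+c_rF_r\ge0
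\end{equation}
\emph{holds for the exponent $p$} if $\sum_kc_kF_k(p,X)\ge0$ for all $X$ with $\E|X|^p<\infty$. For instance, $\E|X_1-X_2|^p\le2\E|X_1|^p$ holds for $p\in[1,2]$ \cite{bahr-esseen}, and $\E|X_1-X_2|^p\le\E|X_1+X_2|^p$ holds for $p\in(0,2]$ \cite{buja}.

Inequalities \eqref{eq:ineq} make up the i.i.d.\ case of a class singled out by Pinelis \cite[Theorem~4.1]{pin-spherical}. By his theorem, if \eqref{eq:ineq} holds for the exponent $p$, then it remains true for random vectors in any separable Hilbert space, with the norm in place of the absolute value. So, the set $V(F_1,\dots,F_r)$ defined next is the same for all nonzero separable Hilbert spaces.

Fix any natural $N$, and let
\begin{gather*}
	I:=(0,2)\cup(2,4)\cup\dots\cup(2N-2,2N),\\
	V(F_1,\dots,F_r):=\{(p,c)\in I\times\R^r\colon\text{\eqref{eq:ineq} holds for the exponent }p\}.
\end{gather*}
For $V\subseteq I\times\R^r$ and $p\in I$, write $V_p:=\{c\colon(p,c)\in V\}$.

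The set $V=V(F_1,\dots,F_r)$ is subject to two simple restrictions. First, each $V_p$ is a convex cone; all cones here contain $0$. Second, $V$ is \emph{effectively closed}: its complement in $I\times\R^r$ is the union of a family of open boxes with rational vertices that can be listed by an algorithm. (Effectively closed subsets of $I$ and of $\R^r$ are defined in the same way.) Indeed, by approximation in $L^p$, if \eqref{eq:ineq} fails, then it fails for an $X$ taking finitely many rational values with rational probabilities. Such distributions can be listed, and for each of them $\sum_kc_kF_k(p,X)$ is an explicit continuous function of $(p,c)$, whose negativity set can be exhausted by rational boxes using interval arithmetic.

The main result is that, for cones in the positive orthant, there are no other restrictions, and that four r.v.'s suffice.

\begin{theorem}\label{th:main}
For any natural $N$ and $r$ there is a finite set $\BB\subset\Z^4$ such that, for every set $V\subseteq I\times[0,\infty)^r$, the following conditions are equivalent:
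\begin{enumerate}[\rm(a)]
	\item $V=V(F_1,\dots,F_r)$ for some moment forms $F_1,\dots,F_r$, of any order;
	\item $V$ is effectively closed, and $V_p$ is a convex cone for each $p\in I$;
	\item $V=V(F_1,\dots,F_r)$ for some moment forms \eqref{eq:form} of order $4$ with this set $\BB$.
\end{enumerate}
The forms in \textup{(c)} can be chosen so that, for each $(p,c)\in(I\times\R^r)\setminus V$, inequality \eqref{eq:ineq} fails for a symmetric $X$ taking finitely many values.
\end{theorem}

Thus, there is an inequality for four i.i.d.\ r.v.'s that holds for $p\in(0,2)$ if and only if $p$ is in the middle-thirds Cantor set. Another one holds for some $p\in(0,2)$ but for no computable $p$ in this interval. A third one has a noncomputable best constant, the same for all $p\in(0,2)$. These and other consequences are derived in Section~\ref{extensions}. The forms that we construct are very long, and nothing is claimed about any particular classical inequality.

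The closest earlier result known to us is the theorem of Hatami and Norine \cite{hatami-norine} that linear inequalities between graph homomorphism densities are undecidable. We borrow their general plan of forcing real parameters to be near integers by a penalty term and then invoking the solution of Hilbert's tenth problem. Undecidability has since been proved for symmetric functions \cite{debus-schabert} and for linear information inequalities \cite{information}, among other objects. Those results do not concern absolute moments or a varying exponent.

Only the implication (b)$\implies$(c) and the last sentence of Theorem~\ref{th:main} remain to be proved. In Section~\ref{via c.f.}, the characteristic function (c.f.) is used to convert inequalities for shift-invariant quartic forms on sequences into moment inequalities. In Section~\ref{encoding}, we construct quartic forms whose nonnegative combinations are given exactly by $V$.

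In what follows, $\Z_+:=\{0,1,\dots\}$ and $\intr mn:=\Z\cap[m,n]$.

\section{Quartic forms via the characteristic function}\label{via c.f.}

Take any $p\in I$ and any $X$ with $\E|X|^p<\infty$, and let
\begin{equation*}
	\vt:=2^p.
\end{equation*}
Doubling all the vectors $b$ in \eqref{eq:form} multiplies the form by $\vt$. So, a combination of moment forms with coefficients in the polynomial ring $\Z[\vt]$ is again a moment form, of the same order. This is how a single inequality will be able to depend on $p$ in a prescribed way.

We start from von Bahr's identity (\cite[formula (5)]{bahr}; see also \cite[Section~2]{pin-spherical}): for real $y$,
\begin{equation*}
	\int_0^\infty\Big(\cos ty-\sum_{0\le j<p/2}\frac{(-1)^j(ty)^{2j}}{(2j)!}\Big)\frac{dt}{t^{p+1}}=K_p|y|^p,\quad
	K_p:=\frac{-\pi}{2\Gamma(p+1)\sin\frac{\pi p}2},
\end{equation*}
where the integrand does not change sign. Let $\psi(t)=\sum_ja_j\E\cos tY_j$ be a finite sum, with real $a_j$'s and $\E|Y_j|^p<\infty$. Then
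\begin{equation}\label{eq:psi}
	\int_0^\infty\frac{|\psi(t)|}{t^{p+1}}\,dt<\infty\implies
	\int_0^\infty\frac{\psi(t)}{t^{p+1}}\,dt=K_p\sum_ja_j\E|Y_j|^p.
\end{equation}
Indeed, by the Tonelli theorem, the equality is true, with an absolutely convergent integral, after a certain polynomial of degree $<p$ is subtracted from $\psi$. This polynomial is then integrable near $0$ with respect to $t^{-p-1}dt$, and so it is zero.

Define operators $T$ and $D$ by the formulas
\begin{equation*}
	(T\psi)(t):=\psi(16t),\qquad D:=\prod_{j=0}^{N-1}(T-16^{2j}).
\end{equation*}
The operator $D$ annihilates $1,t^2,\dots,t^{2N-2}$. So, $D\cos$ is a nonzero trigonometric polynomial that is $O(t^{2N})$ near $0$, whence $|(D\cos)(t)|\le C\min(1,|t|^p)$ for some real $C$. Therefore, if $\nu$ is a signed measure on $\R$ with $\|\nu\|:=\int(1+|x|^p)\,|\nu|(dx)<\infty$ and $\hat\nu(t):=\int\cos tx\,\nu(dx)$, then
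\begin{equation}\label{eq:D}
	|(D\hat\nu)(t)|\le C\|\nu\|\min(1,t^p)\quad\text{for }t>0.
\end{equation}

Let $\varphi_X(t):=\E\cos tX$ be the real part of the c.f.\ of $X$, and let
\begin{equation}\label{eq:g,G}
	g_X:=(T-\vt)D\varphi_X,\qquad G_X(\xi):=\vt^{-\xi}g_X(16^\xi)\quad\text{for }\xi\in\R.
\end{equation}
By \eqref{eq:D}, $G_X(\xi)=O(\min(\vt^{-\xi},\vt^{3\xi}))$, so that $G_X\in L^4(\R)$. For $k=(k_1,\dots,k_4)\in\Z_+^4$ and real-valued $G\in L^4(\R)$, let
\begin{equation*}
	J_k(G):=\int_\R\,\prod_{j=1}^4G(\xi+k_j)\,d\xi.
\end{equation*}

\begin{lemma}\label{lem:monomial}
There are a function $\lambda\colon I\to(0,\infty)$ and moment forms $F^{(k)}$ of order $4$ such that
\begin{equation*}
	F^{(k)}(p,X)=\lambda(p)\,\vt^{k_1+\dots+k_4}J_k(G_X)
\end{equation*}
for all $k\in\Z_+^4$, $p\in I$, and $X$ with $\E|X|^p<\infty$.
\end{lemma}

\begin{proof}
Let $\psi(t):=16\prod_{j=1}^4g_X(16^{k_j}t)$. The substitution $t=16^\xi$ gives
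\begin{equation*}
	\int_0^\infty\frac{\psi(t)}{t^{p+1}}\,dt=(16\ln16)\,\vt^{k_1+\dots+k_4}J_k(G_X),
\end{equation*}
and the integral converges absolutely. The function $\psi$ is a combination, with coefficients in $\Z[\vt]$ determined by $k$ and $N$, of the functions
\begin{equation*}
	16\prod_{j=1}^4\varphi_X(b_jt)=\sum_{\sigma\in\{-1,1\}^4}\E\cos\Big(t\sum_{j=1}^4\sigma_jb_jX_j\Big)
\end{equation*}
with $b\in\Z^4$. So, by \eqref{eq:psi}, the integral equals $K_pF(p,X)$ for a moment form $F$ of order $4$ that does not depend on $p$. For $p\in I$, both $K_p$ and $\prod_{j=0}^{N-1}(4^j-\vt)$ have the sign $(-1)^{\lfloor p/2\rfloor+1}$. It remains to let $F^{(k)}:=F\prod_{j=0}^{N-1}(4^j-\vt)$.
\end{proof}

The factor $T-\vt$ in \eqref{eq:g,G} has not been used so far. Its purpose is to remove all the constraints that the positive definiteness of $\varphi_X$ might impose on the shape of $G_X$.

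\begin{lemma}\label{lem:dense}
For each $p\in I$, the functions $\alpha G_X$, where $\alpha\ge0$ and $X$ is symmetric and takes finitely many values, are dense in the real space $L^4(\R)$.
\end{lemma}

\begin{proof}
These functions form a convex cone, since $G_X$ is linear in the distribution of $X$. If this cone is not dense, then, by the Hahn--Banach theorem, there is a nonzero $h\in L^{4/3}(\R)$ with $\int hG_X\ge0$ for all such $X$. Let $\Phi(\xi):=\vt^{-\xi}(D\cos)(16^\xi)$. For a symmetric $X$ with values $\pm16^\zeta$, we have
\begin{equation*}
	G_X(\xi)=\vt^{\zeta+1}\big(\Phi(\xi+\zeta+1)-\Phi(\xi+\zeta)\big).
\end{equation*}
So, the function $H(\zeta):=\int h(\xi)\Phi(\xi+\zeta)\,d\xi$ satisfies $H(\zeta+1)\ge H(\zeta)$ for all real $\zeta$. Also, $H(\zeta)\to0$ as $\zeta\to\pm\infty$, because $h\in L^{4/3}$ and $\Phi\in L^4$. Hence, $H=0$.

The function $\Phi$ is nonzero and decays exponentially at $\pm\infty$. Its Fourier transform is therefore real-analytic and vanishes only on a discrete set. Since $H=0$, the Fourier transform of $h$, which is in $L^4$ by the Hausdorff--Young inequality, vanishes almost everywhere. Thus, $h=0$, a contradiction.
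\end{proof}

The last step is a Wiener-type argument on the multiplicative group. Arguments of this kind, with the same exceptional role of the even integers, appear in Rudin's equimeasurability theorem \cite{rudin}.

Take now any natural $d$. By a \emph{local form} let us mean a function
\begin{equation*}
	Q(x)=\sum_{i\in\Z}Q^\circ(x_i,x_{i+1})\quad\text{of }x=(x_i)_{i\in\Z}\in\ell^4(\Z;\R^d),
\end{equation*}
where $Q^\circ$ is a homogeneous polynomial of degree $4$ in $2d$ variables such that
\begin{enumerate}[(i)]
	\item its coefficients are polynomials in $\Z[\vt]$ of degree $\le2$;
	\item none of its monomials is the fourth power of a single variable.
\end{enumerate}

\begin{theorem}\label{th:device}
With each local form $Q$ one can associate a moment form $F_Q$ of order $4$, with a set $\BB$ depending only on $N$ and $d$, so that the following is true for all local forms $Q_1,\dots,Q_r$, all $c\in\R^r$, and all $p\in I$.
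\begin{enumerate}[\rm(I)]
	\item If $\sum_kc_kQ_k\ge0$ on $\ell^4(\Z;\R^d)$, then $\sum_kc_kF_{Q_k}\ge0$ holds for the exponent $p$.
	\item If $\sum_kc_kQ_k(x)<0$ for some finitely supported $x$, then $\sum_kc_kF_{Q_k}(p,X)<0$ for some symmetric $X$ taking finitely many values.
\end{enumerate}
\end{theorem}

\begin{proof}
We will store a sequence of vectors in one scalar function. Define the \emph{channel} of an index $(i,\tau)\in\Z\times\intr1d$ as $\chi(i,\tau):=\tau$ for even $i$ and $\chi(i,\tau):=d+\tau$ for odd $i$. The $2d$ coordinates of $(x_i,x_{i+1})$ are in distinct channels. So, by (ii),
\begin{equation}\label{eq:one channel}
	Q(x)=0\quad\text{if all nonzero coordinates of $x$ are in one channel.}
\end{equation}
Let $L:=2^{2d+1}$ and $\pi(i,\tau):=Li+2^{\chi(i,\tau)}$. The map $\pi$ is injective. Moreover, the differences $2^{\chi'}-2^{\chi}$ are distinct modulo $L$ for distinct ordered pairs $(\chi,\chi')$ of distinct elements of $\intr1{2d}$.

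For $G\in L^4(\R)$, let $x^{G,\xi}_{i,\tau}:=G(\xi+\pi(i,\tau))$. Then $x^{G,\xi}\in\ell^4(\Z;\R^d)$ for almost all $\xi$, and $x_i^{G,\xi+2L}=x_{i+2}^{G,\xi}$. Hence,
\begin{equation}\label{eq:J}
	J_Q(G):=\int_0^{2L}Q(x^{G,\xi})\,d\xi
	=\int_\R\big(Q^\circ(x_0^{G,\xi},x_1^{G,\xi})+Q^\circ(x_1^{G,\xi},x_2^{G,\xi})\big)\,d\xi,
\end{equation}
with absolute convergence by H\"older's inequality. So, $J_Q$ is a combination of the functionals $J_k$ with $k_1,\dots,k_4$ in $\intr0{3L}$, with coefficients as in (i). In particular, $J_Q$ is continuous on $L^4(\R)$ and homogeneous of degree $4$. Replacing each $J_k$ in this combination by $\vt^{12L-k_1-\dots-k_4}F^{(k)}$, we get a moment form $F_Q$ such that
\begin{equation}\label{eq:F_Q}
	F_Q(p,X)=\lambda(p)\,\vt^{12L}J_Q(G_X).
\end{equation}
All the vectors $b$ occurring in $F_Q$ lie in a finite set determined by $N$ and $d$. Statement (I) follows from \eqref{eq:J} and \eqref{eq:F_Q}.

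To prove (II), let $G$ equal $x_{i,\tau}$ on the interval $[\pi(i,\tau),\pi(i,\tau)+1)$ for each $(i,\tau)$, and let $G=0$ off these intervals. For $\xi\in[0,1)$ we have $x^{G,\xi}=x$. Suppose next that $\xi\in[j,j+1)$ with $j\in\intr1{2L-1}$ and that $x^{G,\xi}_{i,\tau}\ne0$. Then
\begin{equation*}
	j=L(i'-i)+2^{\chi(i',\tau')}-2^{\chi(i,\tau)}
\end{equation*}
for some $(i',\tau')$. The two channels here differ, since otherwise $j$ would be a multiple of $2L$. So, $j$ determines $\chi(i,\tau)$. By \eqref{eq:one channel}, such $\xi$ contribute nothing to \eqref{eq:J}. Thus, $J_Q(G)=Q(x)$ for every local form $Q$, whence $\sum_kc_kJ_{Q_k}(G)<0$. Now (II) follows by Lemma~\ref{lem:dense} and \eqref{eq:F_Q}.
\end{proof}

\section{An exact encoding of effectively closed families of cones}\label{encoding}

In this section, $V\subseteq I\times[0,\infty)^r$ is a set satisfying condition (b) of Theorem~\ref{th:main}, and again $\vt=2^p$. In view of Theorem~\ref{th:device}, Theorem~\ref{th:main} is an immediate consequence of

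\begin{theorem}\label{th:local}
There are local forms $Q_1,\dots,Q_r$, with $d$ depending only on $r$, such that for all $p\in I$ and $c\in\R^r$
\begin{enumerate}[\rm(I)]
	\item if $c\in V_p$, then $\sum_kc_kQ_k\ge0$ on $\ell^4(\Z;\R^d)$;
	\item if $c\notin V_p$, then $\sum_kc_kQ_k(x)<0$ for some finitely supported $x$.
\end{enumerate}
\end{theorem}

The unbounded length of the sequences will be needed only to test whether a ratio $v/u$ is an integer. The test counts this ratio down to $0$ while the amplitude $u$ grows geometrically. For real $u,v,u',v'$, let
\begin{gather*}
	U(u,v):=u^2\dist(v/u,\Z)\ \text{ if }u\ne0,\qquad U(0,v):=0,\\
	R(u,v,u',v'):=(vu'-3vu)^2+(uv'-u'v+uu')^2.
\end{gather*}

\begin{lemma}\label{lem:integer}
For sequences $(u_i)$ and $(v_i)$ in $\ell^4(\Z)$, write $U_i:=U(u_i,v_i)$ and $R_i:=R(u_i,v_i,u_{i+1},v_{i+1})$.
\begin{enumerate}[\rm(i)]
	\item One always has $\sum_iU_i^2\le2\sum_iR_i$.
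	\item Let $u\in\R$ and $Z\in\Z_+$. If $(u_i,v_i)=3^iu\,(1,Z-i)$ for $i\in\intr0Z$ and $(u_i,v_i)=(0,0)$ for the other $i$, then $R_i=0$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (ii) is checked by substitution. For (i), we claim that
\begin{equation}\label{eq:step}
	U_i\le\tfrac14U_{i+1}+\sqrt{R_i}.
\end{equation}
Write $u,v,u',v'$ for $u_i,v_i,u_{i+1},v_{i+1}$. We may assume that $u\ne0$. If $|u'|<2|u|$, then $\sqrt{R_i}\ge|v|\,|u'-3u|\ge|uv|\ge U_i$. If $|u'|\ge2|u|$, then
\begin{equation*}
	\Big|\frac{v'}{u'}-\frac vu+1\Big|\le\frac{\sqrt{R_i}}{|uu'|},\quad\text{whence}\quad
	U_i\le\frac{u^2}{u'^2}\,U_{i+1}+\frac{|u|}{|u'|}\sqrt{R_i}.
\end{equation*}
This proves \eqref{eq:step}. Since $U_i\le u_i^2$, the sequence $(U_i)$ is in $\ell^2$. Taking $\ell^2$ norms in \eqref{eq:step}, we get $\sum_iU_i^2\le\frac{16}9\sum_iR_i$.
\end{proof}

Next, we describe $V$ by integer certificates. Let
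\begin{equation*}
	\Delta:=\{c\in[0,\infty)^r\colon c_1+\dots+c_r=1\},\qquad\Theta:=\{2^p\colon p\in I\}.
\end{equation*}
Let $W$ be the set of all $(w,q,a)\in\Z_+^r\times\Z_+\times\Z_+$ such that $q\ge1$, $\max_kw_k\le2q$, the interval $[\frac{a-2}q,\frac{a+2}q]$ is contained in $\Theta$, and
\begin{equation}\label{eq:W}
	\sum_{k=1}^rc_k\Big(\frac{w_k}q\Big)^2>1+\frac1q\quad\text{whenever }|2^pq-a|\le2\text{ and }c\in V_p\cap\Delta.
\end{equation}
The margin $1/q$ in \eqref{eq:W} will absorb all the errors below, which makes the encoding exact.

The set $W$ is recursively enumerable. Indeed, $\{(2^p,c)\colon(p,c)\in(I\times\R^r)\setminus V\}$ is the union of a list of rational open boxes produced by an algorithm. Condition \eqref{eq:W} means that these boxes cover the compact rational polytope
\begin{equation*}
	\Big[\frac{a-2}q,\frac{a+2}q\Big]\times\Big\{c\in\Delta\colon\sum_kc_k\Big(\frac{w_k}q\Big)^2\le1+\frac1q\Big\}.
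\end{equation*}
If they do, then finitely many of them do, and this is detected in finite time.

By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{matiyasevich}, every recursively enumerable set of tuples of nonnegative integers is a coordinate projection of the set of all nonnegative integer zeros of a polynomial with integer coefficients. Let $(W_e)_{e\in\Z_+}$ be a standard enumeration of the recursively enumerable subsets of $\Z_+^{r+2}$, and apply this theorem to the set $\{(w,q,a,e)\colon(w,q,a)\in W_e\}$. Then make the usual reductions. Add equations expressing each unknown as a sum of four squares. Write each equation with nonnegative coefficients on both sides. Finally, introduce new unknowns for the constant $1$, for all intermediate sums and products, and for a copy of each quantity to be squared. The result is a finite list, depending only on $r$, of polynomials in $z=(z_1,\dots,z_m)$ of the types
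\begin{equation*}
	z_i-1,\qquad z_i-z_j,\qquad z_i+z_j-z_k,\qquad z_iz_j-z_k\ \ (i\ne j),
\end{equation*}
where $(z_1,\dots,z_{r+3})$ stands for $(w,q,a,e)$. Fix $e$ with $W_e=W$, and append $z_{r+3}-e$ to the list. The resulting list $\DD$ has the following properties:
\begin{enumerate}[\rm(D1)]
	\item if $Z\in\Z^m$ is a common zero of $\DD$, then $(Z_1,\dots,Z_{r+2})\in W$;
	\item each element of $W$ extends to a common zero $Z\in\Z_+^m$ of $\DD$.
\end{enumerate}

Let $d:=4m+r+7$, and denote the coordinates of a point of $\R^d$ by
\begin{equation*}
	s,\quad y_0,y_1,\dots,y_r,y^*,\quad\eta_1,\dots,\eta_4,\quad z_l,z_l^*,u_l,v_l\ \ (l\in\intr1m).
\end{equation*}
Let $\PP$ consist of the polynomials in $\DD$ and the following ones, with $l\in\intr1m$ and $k\in\intr1r$:
\begin{gather}
	y^*-1,\qquad y^*y_0-y^*; \label{eq:P1}\\
	z_l^*-z_l,\qquad u_l-1-\sum_{j=1}^mz_jz_j^*,\qquad v_l-u_lz_l; \label{eq:P2}\\
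	\eta_1-\eta_2,\quad\eta_3-\eta_4,\quad\eta_1\eta_2-\vt z_{r+1}+z_{r+2},\quad\eta_3\eta_4-1+\vt z_{r+1}-z_{r+2}; \label{eq:P3}\\
	z_{r+1}y_0-z_{r+1},\qquad z_{r+1}y_k-z_k. \label{eq:P4}
\end{gather}
Here \eqref{eq:P2} feeds $z$ to the integrality test, \eqref{eq:P3} compares $a/q$ with $\vt$, and \eqref{eq:P4} computes $w/q$.

For $P\in\PP$, let $\tilde P$ be the quadratic form obtained by multiplying the linear part of $P$ by $s$ and the constant term of $P$ by $sy_0$. We use $sy_0$ instead of $s^2$ so that \emph{no $\tilde P$ contains the square of a variable}. The polynomials \eqref{eq:P1} will force $y_0$ to be close to $s$. Define a function $\vp\ge0$ on $\R^d$ by
\begin{equation*}
	\vp^2:=\sum_{P\in\PP}\tilde P^2+\sum_{l=1}^mU(u_l,v_l)^2.
\end{equation*}

\begin{lemma}\label{lem:site}
There is a natural $M$ such that, for all $p\in I$ and $c\in V_p\cap\Delta$,
\begin{equation}\label{eq:site}
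	\sum_{k=1}^rc_k(sy_k)^2-(sy_0)^2+M^2\vp^2\ge0\quad\text{on }\R^d.
\end{equation}
\end{lemma}

\begin{proof}
Take $M$ so large that the number $\delta:=2(4e+5)/M$ satisfies
\begin{equation*}
	\delta\le\frac1{157},\qquad 2\delta+m\delta^2\le1,\qquad 2\delta+6(4^N+1)\delta\le1.
\end{equation*}
Inequality \eqref{eq:site} is obvious unless $M\vp<|sy_0|$, so assume the latter. The left-hand side of \eqref{eq:site} is even and homogeneous of degree $4$, and hence we may also assume that $s=1$.

The two forms coming from \eqref{eq:P1} give $|y^*-y_0|\le\vp\le|y_0|/2$ and $|y^*|\,|y_0-1|\le\vp$. So, $|y_0-1|\le2\vp/|y_0|<2/M\le1/2$. It follows that $y_0\in[1/2,3/2]$, $|y_0-1|\le4\vp$, and $\vp<2/M$. Since $\tilde P-P=P(0)(y_0-1)$ and $|P(0)|\le e+1$, we obtain
\begin{equation}\label{eq:small}
	|P|\le\delta\ \text{ for }P\in\PP,\qquad U(u_l,v_l)\le\delta\ \text{ for }l\in\intr1m.
\end{equation}

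Let $|z|$ be the Euclidean norm of $z$. By \eqref{eq:P2} and \eqref{eq:small},
\begin{equation*}
	u_l\ge1-\delta+\sum_{j=1}^m(z_j^2-\delta|z_j|)\ge1-\delta-\frac{m\delta^2}2+\frac{|z|^2}2\ge\frac{1+|z|^2}2,
\end{equation*}
and therefore
\begin{equation*}
	\dist(z_l,\Z)\le\dist\Big(\frac{v_l}{u_l},\Z\Big)+\frac\delta{u_l}
	\le\frac\delta{u_l^2}+\frac\delta{u_l}\le\frac{6\delta}{1+|z|^2}=:\rho.
\end{equation*}
Take $Z\in\Z^m$ with $|Z_l-z_l|\le\rho\le6\delta$ for all $l$. Then $|Z_iZ_j-z_iz_j|\le2|z|\rho+\rho^2\le12\delta$. So, $|P(Z)|\le19\delta<1$ for each $P\in\DD$. As $P(Z)$ is an integer, it is $0$. By (D1),
\begin{equation*}
	(w,q,a):=(Z_1,\dots,Z_{r+2})\in W.
\end{equation*}

Next, $\eta_1\eta_2\ge-(\eta_1-\eta_2)^2/4\ge-\delta$, and likewise $\eta_3\eta_4\ge-\delta$. So, \eqref{eq:P3} yields $-2\delta\le\vt z_{r+1}-z_{r+2}\le1+2\delta$. Since $\vt<4^N$, we get $|\vt q-a|\le2$. Thus, the inequality in \eqref{eq:W} applies to our $c$.

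Finally, $z_{r+1}\ge q/2$ and, by \eqref{eq:P4},
\begin{equation*}
	z_{r+1}\Big|y_k-\frac{w_k}q\Big|\le|z_{r+1}y_k-z_k|+|z_k-w_k|+\frac{w_k}q\,|q-z_{r+1}|\le19\delta
\end{equation*}
for $k\in\intr1r$. Hence, $|y_k-w_k/q|\le38\delta/q$, and so $y_k^2\ge(w_k/q)^2-152\delta/q$. Also by \eqref{eq:P4}, $|y_0-1|\le2\delta/q$, and so $y_0^2\le1+5\delta/q$. Using \eqref{eq:W}, we conclude that
\begin{equation*}
	\sum_{k=1}^rc_ky_k^2-y_0^2\ge\frac{1-157\delta}q\ge0. \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
Mark by primes the coordinates of the second argument of $Q_k^\circ$, and let
\begin{equation*}
	Q_k^\circ:=(sy_k)^2-(sy_0)^2+2M^2\Pi,\qquad
	\Pi:=\sum_{P\in\PP}\tilde P^2+\sum_{l=1}^mR(u_l,v_l,u_l',v_l').
\end{equation*}
Each $Q_k^\circ$ is an integer combination of squares of quadratic forms that contain no square of a variable and have degree $\le1$ in $\vt$. So, the $Q_k$'s are local forms.

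To prove (I), we may assume that $c\in V_p\cap\Delta$, since $V_p$ is a cone in $[0,\infty)^r$. By Lemma~\ref{lem:integer}(i), $\sum_i\vp(x_i)^2\le2\sum_i\Pi(x_i,x_{i+1})$. Summing \eqref{eq:site} over the points $x_i$, we get $\sum_kc_kQ_k(x)\ge0$.

To prove (II), let $c\notin V_p$. As $V_p$ is a closed convex cone, there is $h\in\R^r$ with $c\cdot h<0\le c'\cdot h$ for all $c'\in V_p$. Adding to $h$ a small positive multiple of $(1,\dots,1)$ and rescaling, we may assume that
\begin{equation*}
	c\cdot h<0,\qquad\max_k|h_k|<1,\qquad c'\cdot h>0\ \text{ for all }c'\in V_p\cap\Delta.
\end{equation*}
Since $V_p\cap\Delta$ is compact, these conditions define an open set of vectors $h$. So, we may also assume that all the numbers $\sqrt{1+h_k}$ are rational.

For all large natural $q$, the interval $[\vt-3/q,\vt+3/q]$ is contained in $\Theta$, and
\begin{equation*}
	c'\cdot h>1/q\quad\text{whenever }|2^{p'}-\vt|\le3/q\text{ and }c'\in V_{p'}\cap\Delta.
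\end{equation*}
Otherwise, as $V$ is closed and $\Delta$ is compact, we would obtain in the limit a vector $c'\in V_p\cap\Delta$ with $c'\cdot h\le0$. Take such a $q$ for which all $w_k:=q\sqrt{1+h_k}$ are integers, and let $a:=\lfloor\vt q\rfloor$. Then $(w,q,a)\in W$. Extend this tuple to $Z\in\Z_+^m$ as in (D2), and let $x_0$ be the point with coordinates
\begin{gather*}
	s=y_0=y^*=1,\quad y_k=w_k/q,\quad z=z^*=Z,\quad u_l=1+|Z|^2,\quad v_l=u_lZ_l,\\
	\eta_1=\eta_2=\sqrt{\vt q-a},\qquad\eta_3=\eta_4=\sqrt{1-\vt q+a}.
\end{gather*}
Continue each pair $(u_l,v_l)$ to the indices $i\ne0$ as in Lemma~\ref{lem:integer}(ii), and let all the other coordinates of $x_i$ be $0$ for $i\ne0$. The sequence $x$ is finitely supported, and all the terms $R$ vanish on it. The forms $\tilde P$ vanish at $x_0$ by construction. They also vanish at $x_i$ for $i\ne0$, because each of their monomials contains a variable other than the $u_l$'s and $v_l$'s. Thus, $Q_k(x)=(w_k/q)^2-1=h_k$, and $\sum_kc_kQ_k(x)=c\cdot h<0$.
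\end{proof}

Theorem~\ref{th:main} is now proved as well.

\section{Extensions and applications}\label{extensions}

\subsection{Sets of exponents, best constants, and cones of inequalities}\label{constants}

The case $r=1$ of Theorem~\ref{th:main} gives

\begin{corollary}\label{cor:exponents}
A set $S\subseteq I$ is the set of all $p\in I$ for which some inequality $F\ge0$ holds, with a moment form $F$, if and only if $S$ is effectively closed in $I$. The form $F$ can then be taken of order $4$.
\end{corollary}

Indeed, the necessity was shown in Section~\ref{intro}. For the sufficiency, take $V=(S\times[0,\infty))\cup(I\times\{0\})$. The first two examples after Theorem~\ref{th:main} follow, since the Cantor set is effectively closed and since there are nonempty effectively closed subsets of $[1/2,1]$ without computable points \cite{kreisel-lacombe}.

Let now $A$ and $B$ be moment forms such that $B\ge0$ holds for each $p\in I$. The \emph{best constant} for the pair $(A,B)$ is
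\begin{equation*}
	C_{A,B}(p):=\inf\{C\ge0\colon A\le CB\text{ holds for the exponent }p\},
\end{equation*}
with $\inf\emptyset=\infty$. Note that $B$ may have coefficients of both signs, as does the nonnegative form $\E|X_1+X_2|^p-\E|X_1-X_2|^p$ for $p<2$. A function $\gamma\colon I\to[0,\infty]$ is called \emph{lower semicomputable} if its epigraph is effectively closed in $I\times\R$.

\begin{corollary}\label{cor:constants}
A function $\gamma\colon I\to[0,\infty]$ equals $C_{A,B}$ for some such pair $(A,B)$ if and only if $\gamma$ is lower semicomputable. The forms $A$ and $B$ can then be taken of order $4$.
\end{corollary}

\begin{proof}
The epigraph of $C_{A,B}$ is the set of all $(p,C)$ such that $C\ge0$ and $(p,(C,1))\in V(B,-A)$, and so it is effectively closed. Conversely, let $\gamma$ be lower semicomputable, and let
\begin{equation*}
	V:=\{(p,c)\in I\times[0,\infty)^2\colon c_1\ge\gamma(p)c_2\},
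\end{equation*}
with $\infty\cdot0:=0$. The complement of $V$ is given by the condition that $c_1<0$, or $c_2<0$, or else $c_2>0$ and $c_1/c_2<\gamma(p)$. So, $V$ satisfies condition (b) of Theorem~\ref{th:main}. It remains to let $B:=F_1$ and $A:=-F_2$.
\end{proof}

Familiar best constants behave well as functions of $p$. The one in the von Bahr--Esseen-type inequality for martingales is continuous and strictly decreasing on $(1,2]$ \cite{pin-AFA}, and those in the Khinchin inequality are piecewise analytic \cite{haagerup}. By Corollary~\ref{cor:constants}, no such regularity is available for the inequalities $A\le CB$ in general. For example, $C_{A,B}$ may be continuous and nowhere differentiable, or it may equal $1$ on the Cantor set and $\infty$ elsewhere.

For a cone that does not depend on $p$, the restriction to the orthant in Theorem~\ref{th:main} only serves to exclude lines:

\begin{corollary}\label{cor:cones}
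Let $\CC\subset\R^r$ be an effectively closed convex cone containing no line. Then $V(F_1,\dots,F_r)=I\times\CC$ for some moment forms $F_1,\dots,F_r$ of order $4$.
\end{corollary}

\begin{proof}
The cone dual to $\CC$ has nonempty interior, and hence it contains $r$ linearly independent integer vectors. Let $\Lambda$ be the matrix with these rows. Then $\Lambda\CC\subseteq[0,\infty)^r$. By Theorem~\ref{th:main}, $V(\tilde F_1,\dots,\tilde F_r)=I\times\Lambda\CC$ for some forms $\tilde F_j$ of order $4$. Let $F_k:=\sum_j\Lambda_{jk}\tilde F_j$.
\end{proof}

\subsection{Undecidability}\label{undecidable}

Let $\gamma>0$ be a noncomputable limit of a computable increasing sequence of rational numbers \cite{specker}. The constant function $\gamma$ is lower semicomputable. The set of all rational numbers $\ge\gamma$ is not recursively enumerable, since otherwise $\gamma$ would be computable. So, Corollary~\ref{cor:constants} yields

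\begin{corollary}\label{cor:undecidable}
Let $p>0$ be any real number other than an even integer. There are moment forms $A$ and $B$ of order $4$ such that the set of all pairs $(j,k)$ of natural numbers for which $jA\le kB$ holds for the exponent $p$ is not recursively enumerable. In particular, no algorithm decides which of these inequalities hold.

If $p$ is also rational, then there is no computable function $f$ such that each false inequality $jA\le kB$ fails for an $X$ taking at most $f(j,k)$ values.
\end{corollary}

The last statement follows from Tarski's theorem \cite{tarski} that the first-order theory of the real field is decidable. Indeed, for rational $p$, the existence of a counterexample with a given number of values is a sentence of that theory.

Corollary~\ref{cor:undecidable} may be compared with \cite[Section~2]{bellec-fritz}, where the supremum of the expectation of a bounded function of i.i.d.\ r.v.'s is approximated, with an explicit error bound, using distributions with a given number of atoms. For the best constants considered here, no computable error bound of this kind exists in general.

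\subsection{Log-concave distributions}\label{log-concave}

One might suspect that the above phenomena are due to irregular distributions. However, if eight r.v.'s are allowed, then they already occur for small smooth perturbations of the standard normal density $\phi$.

\begin{theorem}\label{th:log-concave}
Let $V\subseteq I\times[0,\infty)^r$ satisfy condition \textup{(b)} of Theorem~\ref{th:main}. Then there are moment forms $F_1,\dots,F_r$ of order $8$ such that $V=V(F_1,\dots,F_r)$ and, for each $(p,c)\in(I\times\R^r)\setminus V$, inequality \eqref{eq:ineq} fails for an $X$ with a smooth, even, log-concave density that coincides with $\phi$ outside a compact set.
\end{theorem}

\begin{proof}
We use the identity $\varphi(5t)=\varphi(3t)\varphi(4t)$ for the normal c.f., which is of the kind studied by P\'olya \cite{polya}. Replace the definition of $g_X$ in \eqref{eq:g,G} by
\begin{equation*}
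	g_X:=D\psi_X,\qquad\psi_X(t):=\varphi_X(5t)-\varphi_X(3t)\varphi_X(4t).
\end{equation*}
Bound \eqref{eq:D} still applies. The proof of Lemma~\ref{lem:monomial} now gives forms of order $8$, with $2^8$ choices of signs in place of $16$. Hence, only a substitute for Lemma~\ref{lem:dense} is needed. In terms of the variable $t=16^\xi$, we have to show that the positive multiples of the functions $g_X$, with $X$ as in the theorem, are dense in $\LL:=L^4((0,\infty),t^{-p-1}dt)$. Let $\LL_0$ be the closure in $\LL$ of the set of these multiples.

Take any smooth, even, compactly supported function $f$ with $\int f=0$. For small $\alpha>0$, the function $\phi+\alpha f=\phi\cdot(1+\alpha f/\phi)$ is a log-concave density. If $X$ has this density, then $\psi_X(t)=\alpha\,\omega_f(t)-\alpha^2\hat f(3t)\hat f(4t)$, where $\hat f(t):=\int f(x)\cos tx\,dx$ and
\begin{equation*}
	\omega_f(t):=\hat f(5t)-\hat f(3t)e^{-8t^2}-\hat f(4t)e^{-9t^2/2}.
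\end{equation*}
Dividing by $\alpha$, letting $\alpha\downarrow0$, and using \eqref{eq:D}, we see that $D\omega_f\in\LL_0$. Again by \eqref{eq:D}, the linear map $f\mapsto D\omega_f\in\LL$ is bounded with respect to the norm $\int(1+|x|^p)|f(x)|\,dx$. So, $D\omega_f\in\LL_0$ for all even Schwartz functions $f$ with $\int f=0$. If $\hat f(t)=t^{2k}e^{-t^2/2}$, then
\begin{equation*}
	\omega_f(t)=(5^{2k}-4^{2k}-3^{2k})\,t^{2k}e^{-25t^2/2},
\end{equation*}
and the constant factor is nonzero for $k\ge2$. Thus, $\LL_0\supseteq D\LL_1$, where $\LL_1\subset\LL$ is the linear span of the functions $t^{2k}e^{-25t^2/2}$ with $k\ge N+1$.

The space $\LL_1$ is dense in $\LL$. Indeed, suppose that $h\in L^{4/3}((0,\infty),t^{-p-1}dt)$ annihilates $\LL_1$. Then the image of the signed measure $h(t)t^{2N+1-p}e^{-25t^2/2}\,dt$ under the map $t\mapsto t^2$ has a finite absolute exponential moment, and all its moments are $0$. So, $h=0$.

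Finally, $T/\vt$ is an isometry of $\LL$ onto itself, and $16^{2j}\ne\vt$ for all $j\in\Z_+$, since $p$ is not an even integer. Hence, $D$ is an isomorphism of $\LL$, and $\LL_0=\LL$.
\end{proof}

Thus, the examples constructed in Corollaries~\ref{cor:exponents}--\ref{cor:cones} and in the first part of Corollary~\ref{cor:undecidable} have counterparts of order $8$ for every class of distributions on $\R$ that contains the symmetric log-concave ones.

\subsection{Even exponents, and summands with different distributions}\label{tame}

Neither the exclusion of the even integers nor the condition of identical distribution can be dropped:

\begin{proposition}\label{prop:tame}\ 
\begin{enumerate}[\rm(i)]
	\item If $p$ is an even natural number, then the set of all $c\in\R^r$ for which \eqref{eq:ineq} holds for the exponent $p$ is semialgebraic. A description of this set by polynomial inequalities with integer coefficients can be computed from $F_1,\dots,F_r$.
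	\item Suppose that the $X_j$'s in \eqref{eq:form} are allowed to be any independent zero-mean r.v.'s with finite $p$th absolute moments. Then the set of all $p>0$ for which $F\ge0$ holds is a finite union of points and intervals. For rational $p$, it is decidable whether $F\ge0$ holds.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Here $F_k(p,X)$ is a polynomial in $\E X,\dots,\E X^p$. By approximation and Carath\'eodory's theorem, it is enough to test r.v.'s $X$ with at most $p+1$ values. So, quantifier elimination \cite{tarski} applies.

(ii) Every zero-mean distribution on $\R$ is a mixture of zero-mean distributions on at most two points, and $F$ is linear in the distribution of each $X_j$. So, it is enough to test r.v.'s with at most two values. The set in question is therefore definable in the real field with exponentiation. By Wilkie's theorem \cite{wilkie}, each subset of $\R$ so definable is a finite union of points and intervals. For rational $p$ the exponentiation is not needed, and Tarski's theorem applies.
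\end{proof}

Two questions are left open. We do not know whether Theorem~\ref{th:main} is true with forms of order $2$ or $3$. Nor do we know whether it is true with $I$ replaced by the set of all positive reals other than the even integers; the operator $D$, and hence our forms, depend on $N$.

\end{document}
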